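# Existence of Efficient Solutions in Preinvex Vector Optimization with a Skew Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a norm closed, bounded subset of a reflexive Banach space, invex with respect to a kernel that satisfies $\eta(x,y)=-\eta(y,x)$. We prove that every cone-preinvex function on $K$ whose positive scalarizations are norm lower semicontinuous has efficient solutions, and that every feasible point is dominated by one. The same holds for locally Lipschitz cone-invex functions satisfying Condition A. The set need not be convex or weakly closed, the function need not be weakly lower semicontinuous, and the kernel need not be continuous. An example in $\ell_2$ shows that the preinvex result fails if the kernel is only assumed to be continuous with $\eta(x,x)=0$.

*Key words:* Vector optimization, Efficiency, Preinvexity, Skew kernel, Strongly exposed point.

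## 1 Introduction

In infinite dimensions, the feasible set of a vector optimization problem (VP) is seldom norm compact. Existence is therefore usually proved in the weak topology, and convexity is what carries closedness and lower semicontinuity over to that topology. The general theory takes the outcome of this step as a hypothesis, in the form of a compactness property of the image set (see [4], [13] and, for recent work, [8]).

For invex and preinvex functions [9], [19], the direction $x-y$ is replaced by a kernel $\eta(x,y)$. Existence for such functions has been approached through variational-like inequalities and KKM or fixed point theorems (see for instance [2], [11], [12], [17]).

Our starting point is the theorem of Santos, Rojas-Medar and Ruiz-Garzón [16], whose goal is existence for nonconvex, nonsmooth functions between Banach spaces. It requires a convex feasible set, a continuous kernel with $\eta(x,x)=0$, and the convexity of certain descent sets. These assumptions force every positive scalarization of the objective to be quasiconvex, and hence weakly lower semicontinuous (Remark 3.6). It remains to ask whether generalized convexity can produce solutions when weak closedness and weak lower semicontinuity fail.

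We show that it can when the kernel is *skew*, that is, $\eta(x,y)=-\eta(y,x)$. This is a customary hypothesis in the study of invex monotonicity [15]. Our main result, Theorem 3.5, gives efficient solutions on every norm closed, relatively weakly compact set that is invex for a skew kernel. It covers norm lower semicontinuous preinvex objectives, and locally Lipschitz invex objectives satisfying Condition A of [20]. Nothing else is required of the kernel. We know of no earlier existence theorem under these hypotheses, even for one objective in Hilbert space.

The KKM theorem is replaced by an intersection theorem for sets that need not be weakly closed. Its proof rests on the fact that the single vector $v=\eta(x,y)$ satisfies
$$f(y+v)\le f(x),\qquad f(x-v)\le f(y).$$
This resembles the exchange axiom of discrete convex analysis [14]. We combine it with three classical tools: strongly exposed points, smooth renorming and Ekeland's principle.

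Section 2 recalls these tools. Section 3 contains the existence results. In Section 4 we examine the hypotheses.

## 2 Preliminaries

Throughout, $X$ and $Y\neq\{0\}$ are real Banach spaces, $K\subset X$ is nonempty, and $P\subset Y$ is a closed, convex, pointed cone. Topological terms refer to the norm unless the weak topology is mentioned. We write $a\le b$ for $b-a\in P$, and $\overline{\rm co}\,A$ for the closed convex hull of $A$. The dual cone is
$$P^*=\{\omega^*\in Y^*:\omega^*(p)\ge0\ \ \forall p\in P\}.$$
By the separation theorem,
$$a\le b\iff \omega^*(a)\le\omega^*(b)\quad\forall\omega^*\in P^*.\tag{1}$$

Given $f:K\to Y$, we study the problem
$$\text{Minimize } f(x)\quad\text{subject to } x\in K.\tag{VP}$$
A point $x_0\in K$ is an **efficient solution** if $x\in K$ and $f(x)\le f(x_0)$ imply $f(x)=f(x_0)$. When $\operatorname{int}P\ne\emptyset$, it is a **weakly efficient solution** if no $x\in K$ satisfies $f(x_0)-f(x)\in\operatorname{int}P$. Efficient solutions are weakly efficient.

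For a real function $\theta$ that is Lipschitz near $y$, the **Clarke directional derivative** [6] is
$$\theta^0(y;v)=\limsup_{u\to y,\ t\downarrow0}\frac{\theta(u+tv)-\theta(u)}{t}.$$

A point $w$ of a set $Z\subset X$ is **strongly exposed** by $\ell\in X^*$ if $\ell(w)=\max_Z\ell$ and every sequence $z_n\in Z$ with $\ell(z_n)\to\ell(w)$ converges to $w$.

**Lemma 2.1** (Ekeland [7]) *Let $(E,d)$ be a complete metric space and let $\psi:E\to\mathbb R$ be lower semicontinuous and bounded below. For each $x\in E$ and $\kappa>0$ there is $y\in E$ such that $\psi(y)\le\psi(x)$ and $\psi(u)\ge\psi(y)-\kappa\,d(u,y)$ for all $u\in E$.*

**Lemma 2.2** *Let $Z$ be a nonempty, weakly compact, convex subset of a Banach space.*

*(a) (Amir and Lindenstrauss [1]) The closed linear span of $Z$ has an equivalent norm that is Gâteaux differentiable at every nonzero point.*

*(b) (Lindenstrauss and Troyanski, see [5], [18]) $Z$ is the closed convex hull of its strongly exposed points.*

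We also use Krein's theorem: if $K$ is relatively weakly compact, then $\overline{\rm co}\,K$ is weakly compact. In a reflexive space, every bounded set is relatively weakly compact.

## 3 Existence of efficient solutions

We begin with the notions of generalized convexity that we need.

**Definition 3.1** *Let $\eta:K\times K\to X$. The kernel $\eta$ is **skew** if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$. The set $K$ is **invex** if $y+\alpha\eta(x,y)\in K$ for all $x,y\in K$ and $\alpha\in[0,1]$. A real function $\theta$ on an invex set $K$*

*(1) is **preinvex** if $\theta(y+\alpha\eta(x,y))\le\alpha\theta(x)+(1-\alpha)\theta(y)$ for all $x,y\in K$ and $\alpha\in[0,1]$;*

*(2) is **invex** if it is defined and locally Lipschitz on an open set containing $K$, and $\theta^0(y;\eta(x,y))\le\theta(x)-\theta(y)$ for all $x,y\in K$;*

*(3) satisfies **Condition A** if $\theta(y+\eta(x,y))\le\theta(x)$ for all $x,y\in K$.*

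We say that $f$ is $P$-preinvex, is $P$-invex, or satisfies Condition A when $\omega^*\circ f$ has the corresponding property for every $\omega^*\in P^*$, with the same kernel. By (1), this is the usual notion of $P$-preinvexity. The further requirement in [16] that $\eta(x,y)$ be a Clarke tangent vector to $K$ at $y$ will not be needed.

The next definition lets us treat the preinvex and invex cases together.

**Definition 3.2** *A real function $\theta$ on an invex set $K$ is **admissible** if it is lower semicontinuous, satisfies Condition A, and has the following property:*

*(D) if $\theta(x)<c$ and $\theta(y)\le c$, then $\theta(y+\alpha\eta(x,y))\le c$ for all sufficiently small $\alpha>0$.*

**Proposition 3.3** *The following functions are admissible:*

*(a) lower semicontinuous preinvex functions;*

*(b) invex functions satisfying Condition A;*

*(c) lower semicontinuous quasiconvex functions on a convex set, with $\eta(x,y)=x-y$.*

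PROOF. Case (c) is immediate. In case (a), property (D) is immediate, and $\alpha=1$ gives Condition A. In case (b), property (D) follows from continuity if $\theta(y)<c$. If $\theta(y)=c$, it follows from $\theta^0(y;\eta(x,y))\le\theta(x)-c<0$. ■

The following theorem takes the place of weak compactness of the sublevel sets.

**Theorem 3.4** *Let $K$ be closed, relatively weakly compact, and invex with respect to a skew kernel $\eta$. Let $\theta_i$ be admissible functions on $K$ and $c_i$ real numbers, where $i$ ranges over an arbitrary set $I$. Suppose that*
$$S_{(J,\varepsilon)}=\{x\in K:\theta_i(x)\le c_i+\varepsilon\ \ \forall i\in J\}$$
*is nonempty for every finite $J\subset I$ and every $\varepsilon>0$. Then $S=\{x\in K:\theta_i(x)\le c_i\ \ \forall i\in I\}$ is nonempty, and*
$$\overline{\rm co}\,S=\bigcap_{J,\varepsilon}\overline{\rm co}\,S_{(J,\varepsilon)}.\tag{2}$$

PROOF. We may replace $X$ by the closed linear span of $K$, which contains the values of $\eta$. By Lemma 2.2(a), we may then assume that the norm is Gâteaux differentiable off the origin. Fix $D\ge1$ with $\operatorname{diam}\overline{\rm co}\,K\le D$.

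Direct the pairs $\sigma=(J,\varepsilon)$ by declaring $(J',\varepsilon')\succeq(J,\varepsilon)$ when $J'\supset J$ and $\varepsilon'\le\varepsilon$. The sets $S_\sigma$ are closed and decrease with $\sigma$. The right-hand side $Z$ of (2) is therefore nonempty, convex and weakly compact. Clearly $\overline{\rm co}\,S\subset Z$. By Lemma 2.2(b), it suffices to prove that every strongly exposed point $w$ of $Z$ belongs to $S$.

Fix an index $\sigma_0$ and $\rho\in(0,1)$. We shall find $y\in S_{\sigma_0}$ with $\|y-w\|\le7\rho$. Since $S_{\sigma_0}$ is closed and $\rho,\sigma_0$ are arbitrary, this gives $w\in\bigcap_\sigma S_\sigma=S$.

*Step 1: choice of constants.* Let $\ell$ strongly expose $w$, and put $d(x)=\ell(w-x)$. Then $d\ge0$ on $Z$. There is $\gamma>0$ such that $z\in Z$ and $d(z)<\gamma$ imply $\|z-w\|\le\rho$. With $M=D/\gamma$, it follows that
$$\|z-w\|\le\rho+M\,d(z)\qquad\forall z\in Z.\tag{3}$$
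Set
$$N=\frac{M(D+1)}{\rho},\qquad\delta=\frac{\rho}{N},$$
so that $M\delta\le N\delta=\rho$.

The weakly compact sets $\overline{\rm co}\,S_\sigma\cap\{d\le-\delta\}$ decrease and have empty intersection. Hence there is $\sigma=(J,\varepsilon)\succeq\sigma_0$, fixed from now on, such that
$$d(u)>-\delta\qquad\forall u\in S_\sigma.\tag{4}$$
For every index $\tau$ we have $w\in\overline{\rm co}\,S_\tau$ and $d(w)=0$. So we can choose
$$x_\tau\in S_\tau\quad\text{with}\quad d(x_\tau)<\delta.\tag{5}$$

*Step 2: choice of $y$.* Apply Lemma 2.1 to $\psi(u)=\|u-w\|+N d(u)$ on $S_\sigma$, starting from $x_\sigma$. We obtain $y\in S_\sigma$ such that $\psi(y)\le\psi(x_\sigma)\le D+1$ and
$$\psi(u)\ge\psi(y)-\frac{\rho}{D}\|u-y\|\qquad\forall u\in S_\sigma.\tag{6}$$
In particular $Nd(y)\le D+1$, that is,
$$M\,d(y)\le\rho.\tag{7}$$
If $y=w$ we are done. Otherwise, let $j\in X^*$ be the Gâteaux derivative of the norm at $y-w$. Then $\|j\|=1$ and $j(y-w)=\|y-w\|$.

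*Step 3: the exchange.* For $\tau\succeq(J,\varepsilon/2)$ put $v_\tau=\eta(x_\tau,y)$. Condition A gives
$$z_\tau:=y+v_\tau\in S_\tau,$$
and so $\|v_\tau\|\le D$. By skewness and Condition A,
$$x_\tau-v_\tau=x_\tau+\eta(y,x_\tau)\in S_\sigma.$$
By (4), $d(x_\tau)+\ell(v_\tau)=d(x_\tau-v_\tau)>-\delta$. Together with (5), this gives
$$\ell(v_\tau)>-2\delta.\tag{8}$$

For $i\in J$ we have $\theta_i(x_\tau)<c_i+\varepsilon$ and $\theta_i(y)\le c_i+\varepsilon$. Since $J$ is finite, (D) shows that $y+\alpha v_\tau\in S_\sigma$ for all small $\alpha>0$. Substitute this point in (6), divide by $\alpha$, and let $\alpha\downarrow0$ with $\tau$ fixed. We get $j(v_\tau)-N\ell(v_\tau)\ge-\rho$. By (8),
$$j(v_\tau)\ge-\rho-2N\delta=-3\rho.\tag{9}$$

*Step 4: passage to the limit.* Let $z$ be a weak cluster point of the net $(z_\tau)$. The net is eventually in each set $S_{\tau'}$, so $z\in Z$. Inequalities (8) and (9) are linear in $v_\tau=z_\tau-y$. They therefore yield
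$$d(z)\le d(y)+2\delta,\qquad j(y-z)\le3\rho.$$
By (3) and (7),
$$\|z-w\|\le\rho+Md(y)+2M\delta\le4\rho.$$
Consequently $\|y-w\|=j(y-z)+j(z-w)\le7\rho$, as required. ■

We can now prove the main result.

**Theorem 3.5** *Let $K$ be a closed, relatively weakly compact subset of $X$, for instance a closed, bounded subset of a reflexive space. Let $K$ be invex with respect to a skew kernel $\eta$. Suppose that $\omega^*\circ f$ is admissible for every $\omega^*\in P^*$. This is so in either of the following cases:*

*(i) $f$ is $P$-preinvex and $\omega^*\circ f$ is lower semicontinuous for every $\omega^*\in P^*$;*

*(ii) $f$ is $P$-invex and satisfies Condition A.*

*Then the following hold.*

*(a) For each $x\in K$ there is an efficient solution $x_0$ of (VP) with $f(x_0)\le f(x)$. In particular, if $\operatorname{int}P\neq\emptyset$, then (VP) has a weakly efficient solution.*

*(b) The set $f(K)+P$ is weakly closed.*

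*(c) For each $\omega^*\in P^*$, the function $\omega^*\circ f$ attains its minimum on $K$. Every weak cluster point of a minimizing sequence lies in the closed convex hull of the set of minimizers.*

PROOF. Admissibility in cases (i) and (ii) is Proposition 3.3.

(a) Let $C$ be a nonempty chain in $A=\{a\in f(K):a\le f(x)\}$. Consider the system
$$\omega^*(f(u))\le\omega^*(a),\qquad(\omega^*,a)\in P^*\times C.$$
A finite subsystem is solved by any preimage of the least element of $C$ occurring in it. By Theorem 3.4 the whole system has a solution $u\in K$. By (1), $f(u)$ is a lower bound of $C$ in $A$. Zorn's lemma gives a minimal element $f(x_0)$ of $A$, and $x_0$ is efficient.

(b) Let $a$ belong to the weak closure of $f(K)+P$. Given $\omega_1^*,\dots,\omega_n^*\in P^*$ and $\varepsilon>0$, there are $u\in K$ and $p\in P$ such that
$$\omega_i^*(f(u))\le\omega_i^*(f(u)+p)\le\omega_i^*(a)+\varepsilon,\qquad i=1,\dots,n.$$
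Theorem 3.4 and (1) give $u\in K$ with $f(u)\le a$.

(c) Put $\theta=\omega^*\circ f$ and let $(x_n)$ be a minimizing sequence. By Theorem 3.4, the system $\theta(u)\le\theta(x_n)$, $n\in\mathbb N$, has a solution, which is a minimizer. The last assertion follows from (2) applied to the single inequality $\theta(u)\le\min_K\theta$. ■

**Remark 3.6** Theorem 3.5 contains the existence theorem [16, Theorem 3.9]. There $X$ is reflexive, $K$ is closed, bounded and convex, $f$ is $P$-invex, and $\eta(x,x)=0$. Moreover, for $\theta=\omega^*\circ f$ with $\omega^*\in P^*\setminus\{0\}$, the sets
$$\Phi(x)=\{y\in K:\theta^0(x;\eta(y,x))<0\}$$
are assumed to be convex.

Suppose that $x\in[y_1,y_2]\subset K$ and $\theta(y_1),\theta(y_2)<\theta(x)$. Invexity gives $y_1,y_2\in\Phi(x)$. Hence $x\in\Phi(x)$, which contradicts $\eta(x,x)=0$. Thus $\theta$ is quasiconvex, and Proposition 3.3(c) applies with the skew kernel $x-y$. This argument also avoids the step in [16] where a norm closed subset of $K$ is taken to be weakly compact.

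Theorem 3.4 also yields a nonconvex version of the existence theorem for monotone equilibrium problems (see [3] for the convex case).

**Corollary 3.7** *Let $K$ and $\eta$ be as in Theorem 3.4. Let $F:K\times K\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, and let each $F(x,\cdot)$ be lower semicontinuous and preinvex. Then there is $x_0\in K$ with $F(y,x_0)\le0$ for all $y\in K$. If also*
$$\limsup_{\alpha\downarrow0}F(x+\alpha\eta(y,x),y)\le F(x,y)\qquad\forall x,y\in K,$$
*then $F(x_0,y)\ge0$ for all $y\in K$.*

PROOF. Take $y_1,\dots,y_n\in K$, and let $Q$ be the matrix $(F(y_i,y_k))$. With $\lambda,\mu$ ranging over probability vectors, von Neumann's minimax theorem gives
$$\min_\lambda\max_\mu\mu^TQ\lambda=\max_\mu\min_\lambda\mu^TQ\lambda\le\max_\mu\mu^TQ\mu\le0.$$
So some $\lambda$ satisfies $\sum_k\lambda_kF(y_i,y_k)\le0$ for every $i$.

The map $g=(F(y_i,\cdot))_{i\le n}$ is $\mathbb R^n_+$-preinvex, so $g(K)+\mathbb R^n_+$ is convex. This set therefore contains $0$, which means that some $u\in K$ satisfies $F(y_i,u)\le0$ for all $i$. Theorem 3.4 now provides $x_0$.

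The rest is Minty's argument. For $y_\alpha=x_0+\alpha\eta(y,x_0)$,
$$0=F(y_\alpha,y_\alpha)\le\alpha F(y_\alpha,y)+(1-\alpha)F(y_\alpha,x_0)\le\alpha F(y_\alpha,y).$$
Divide by $\alpha$ and let $\alpha\downarrow0$. ■

## 4 The role of the hypotheses

We first check that the hypotheses of Theorem 3.5 imply neither weak closedness nor weak lower semicontinuity. Let $(e_n)_{n\ge1}$ be the unit vector basis of $\ell_2$.

**Example 4.1** (a) In $\ell_2\times\mathbb R$ take
$$K=\{(u,t):\|u\|\le1,\ 0\le t-\|u\|^2\le1\},\qquad\theta(u,t)=t-\|u\|^2,$$
and $\eta(x,y)=(0,\theta(x)-\theta(y))$. The kernel is skew, $K$ is invex, and $\theta$ is both preinvex and invex. The sequence $(e_n,2)$ shows that $K$ is not weakly closed. The sequence $(e_n,1)$ shows that $\theta$ is not weakly lower semicontinuous on $K$.

(b) Let $K=\{x\in\ell_2:\|x\|\le2\}$, and let $\theta(x)=\big|\|x\|-1\big|$ be the distance to the unit sphere. Put $p(x)=x/\|x\|$ for $x\ne0$, $p(0)=e_1$, and $q(x)=x-p(x)$. The kernel $\eta(x,y)=q(x)-q(y)$ is skew, and
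$$y+\alpha\eta(x,y)=p(y)+\alpha q(x)+(1-\alpha)q(y).$$
Since $\|q(x)\|=\theta(x)\le1$, the set $K$ is invex and $\theta$ is preinvex.

Here $K$ is convex, but $\theta$ is not weakly lower semicontinuous at $0$. Also $\theta^0(0;v)=\|v\|$, so $\theta$ is not invex for any kernel. Thus [16, Proposition 3.4] needs an additional hypothesis, and case (i) of Theorem 3.5 does not reduce to case (ii), even for Lipschitz functions.

For closed, bounded sets, reflexivity cannot be omitted. By James's theorem [10], in every nonreflexive space some continuous linear functional has no minimum on the unit ball, and this is a convex problem.

Skewness cannot be omitted either. Nor can it be replaced by continuity together with $\eta(x,x)=0$.

**Theorem 4.2** *There are a closed, bounded, convex set $K\subset\ell_2$, a continuous kernel $\eta$ with $\eta(x,x)=0$ for which $K$ is invex, and a Lipschitz preinvex function $\theta$ with no minimum on $K$. Consequently, if $e\in\operatorname{int}P$, then (VP) has no weakly efficient solution for the $P$-preinvex function $f=\theta e$.*

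PROOF. Let $K=\{y\in\ell_2:\|y\|\le16,\ y_j\ge0\ \forall j\}$. Writing $s^+=\max\{s,0\}$, define for $k\ge1$
$$t_k(y)=\Big(\sum_{j>k}y_j^2\Big)^{1/2},\qquad N_k(y)=y_k+t_k(y),\qquad g_k=(1-N_k)^+,$$
and put
$$\theta=\sum_{k\ge1}2^{-k}g_k.$$
The function $\theta$ is Lipschitz. Since $N_k(y)\to0$, we have $0<\theta\le1$ on $K$. Also $\theta(e_n)=2^{-n}$. Hence $\theta$ has no minimum, and it remains to construct the kernel.

Choose a continuous $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $[1/4,2]$ and vanishes outside $(1/8,4)$. For $s>0$ and $y\in K$ define $a(s),b(y)\in\ell_2$ by
$$a(s)_j=2\chi(2^{-j}/s),\qquad b(y)_j=3\min\{y_j,1\}\,\min\{1,(2-t_j(y))^+\}.$$

The map $a$ is continuous. At most five coordinates of $a(s)$ are nonzero, so $\|a(s)\|\le2\sqrt5$.

The map $b$ is continuous, because its coordinates are continuous and $0\le b(y)_j\le3y_j$. If $p$ is the first index with $t_p(y)<2$, then $b(y)_j=0$ for $j<p$. Hence $\|b(y)\|^2\le9+9t_p(y)^2\le45$.

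Since $7\sqrt5<16$, the formula
$$z(x,y)=b(y)+a(\theta(y))+a(\theta(x))$$
defines a continuous map from $K\times K$ into $K$. Put $y^\alpha=(1-\alpha)y+\alpha z(x,y)$. We claim that, if $\theta(x)\le\theta(y)$, then
$$\theta(y^\alpha)\le(1-\alpha)\theta(y)+\alpha\,\theta(x)/2\qquad\forall\alpha\in[0,1].\tag{10}$$

*The case $\alpha\ge1/2$.* Choose $n\ge1$ with $\theta(x)/4\le2^{-n}\le\theta(x)/2$. Then $a(\theta(x))_n=2$, so $y^\alpha_n\ge1$. Thus $g_k(y^\alpha)=0$ for $k\le n$, and $\theta(y^\alpha)\le2^{-n}\le\theta(x)/2$. This implies (10).

*The case $\alpha\le1/2$.* Write $a_j=a(\theta(y))_j$. Whenever $t_j(y)\le1$, the definitions give
$$y_j^\alpha\ge(1+2\alpha)\min\{y_j,1\}+\alpha a_j.\tag{11}$$
We first show that, for every $k$,
$$g_k(y^\alpha)\le\big(g_k(y)-2\alpha N_k(y)-\alpha a_k\big)^+.\tag{12}$$
Let $q$ be the first index with $q\ge k$ and $t_q(y)\le1$. Then (11) holds for $j\ge q$, and $y_j\le1$ for $j>q$. There are three possibilities.

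- If $q>k$, then $y_q^2+t_q(y)^2=t_{q-1}(y)^2>1$. Hence $t_k(y^\alpha)^2\ge\min\{y_q,1\}^2+t_q(y)^2\ge1$, and $g_k(y^\alpha)=0$.
- If $q=k$ and $y_k>1$, then $y_k^\alpha\ge1$, and again $g_k(y^\alpha)=0$.
- If $q=k$ and $y_k\le1$, then $N_k(y^\alpha)\ge(1+2\alpha)N_k(y)+\alpha a_k$.

In each case (12) follows. In particular, $g_k(y^\alpha)\le g_k(y)$ for all $k$.

Now consider an index $k$ with $2^{-k}\ge\theta(y)/4$. If $g_k(y)\le1/2$, then $N_k(y)\ge1/2\ge g_k(y)$. If $g_k(y)>1/2$, then $2^{-k}<2\theta(y)$, so $a_k=2\ge2g_k(y)$. In both cases (12) gives
$$g_k(y^\alpha)\le(1-2\alpha)g_k(y).$$
The remaining indices contribute at most $\theta(y)/2$ to the sum defining $\theta(y)$. Therefore $\theta(y^\alpha)\le(1-\alpha)\theta(y)$, which proves (10).

Finally, define $\eta(x,y)=r(x,y)\,(z(x,y)-y)$, where
$$r(x,y)=\begin{cases}\dfrac{\theta(y)-\theta(x)}{\theta(y)-\theta(x)/2}&\text{if }\theta(x)\le\theta(y),\\[2mm]0&\text{otherwise.}\end{cases}$$
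The function $r$ is continuous, takes values in $[0,1]$, and vanishes on the diagonal. So $\eta$ is continuous, $\eta(x,x)=0$, and $K$ is invex. If $\theta(x)\le\theta(y)$, then (10) with $\alpha r(x,y)$ in place of $\alpha$ is the preinvexity inequality. If $\theta(x)>\theta(y)$, that inequality holds because $\eta(x,y)=0$. ■

Our last result concerns Condition A. It can be dropped when the feasible set is convex, as in [16], and the objective is bounded. The reason is that skewness then forces convexity.

**Theorem 4.3** *Let $K$ be a closed, bounded, convex subset of a Banach space $X$, invex with respect to a skew kernel $\eta$. Let $f$ be $P$-invex and bounded on $K$. Then $\omega^*\circ f$ is convex on $K$ for every $\omega^*\in P^*$. In particular, if $X$ is reflexive, the conclusions of Theorem 3.5 hold.*

PROOF. Put $\theta=\omega^*\circ f$, $B=\sup_K|\theta|$ and $D=\operatorname{diam}K$. Since $K$ is invex, $\|\eta\|\le D$. Fix $a,a'\in K$, $\lambda\in(0,1)$ and $\varepsilon>0$. On $K\times K$ define
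$$G(u,u')=\lambda\theta(u)+(1-\lambda)\theta(u')-\theta(\lambda u+(1-\lambda)u'),$$
$$H(u,u')=G(u,u')-\varepsilon\,\theta(\lambda u+(1-\lambda)u').$$
By Lemma 2.1 there is $(x,x')\in K\times K$ such that $H(x,x')\le H(a,a')$ and
$$H(u,u')\ge H(x,x')-\varepsilon^2\big(\lambda\|u-x\|+(1-\lambda)\|u'-x'\|\big)\qquad\forall u,u'\in K.$$

Let $m=\lambda x+(1-\lambda)x'$ and $v=\eta(m,x)$. Taking $(u,u')=(x+\alpha v,x')$ with $\alpha\in(0,1]$ and dividing by $\lambda\alpha$, we find
$$-\varepsilon^2D\le\frac{\theta(x+\alpha v)-\theta(x)}{\alpha}+(1+\varepsilon)\frac{\theta(m)-\theta(m+\lambda\alpha v)}{\lambda\alpha}.$$
As $\alpha\downarrow0$, the upper limits of the two quotients are at most $\theta^0(x;v)$ and $\theta^0(m;-v)$, respectively. Since $-v=\eta(x,m)$, invexity gives
$$-\varepsilon^2D\le\big(\theta(m)-\theta(x)\big)+(1+\varepsilon)\big(\theta(x)-\theta(m)\big).$$
Thus $\theta(x)-\theta(m)\ge-\varepsilon D$. The same argument applies to $x'$, so $G(x,x')\ge-\varepsilon D$.

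Since $|G-H|\le\varepsilon B$, we conclude that $G(a,a')\ge-\varepsilon(D+2B)$. Letting $\varepsilon\downarrow0$ shows that $\theta$ is convex. For the last assertion, apply Theorem 3.5 with the kernel $x-y$. ■

**Conclusions:** On a closed, bounded invex subset of a reflexive space, skewness of the kernel guarantees efficient solutions for norm lower semicontinuous preinvex objectives, and for invex objectives satisfying Condition A. Weak closedness and weak lower semicontinuity are not needed. Without skewness, the preinvex result fails even for a Lipschitz function on a convex subset of $\ell_2$. We have not determined whether Condition A can be omitted for invex objectives on nonconvex feasible sets.
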